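# Kernelized Stein Discrepancies for Multimodal Spectrum Models of Biological Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein discrepancies compare a sample with a model through local probability ratios, so they can overlook a mode that is missing or has the wrong weight. We determine when this happens to the KSD-B, a Stein discrepancy for variable-length sequences, on *spectrum models*. In these models the energy is a Lipschitz function of the counts of words of a fixed length $r$, and the probability of a length grows by at most a polynomial factor per letter. We construct an explicit kernel that does not depend on the energy. For sequences of length at most $n$, a fixed power of its KSD-B bounds the total variation error in the joint law of the word counts, with constant $\mathrm{poly}(n)e^{\Gamma}$. Here $\Gamma$ is the largest free energy barrier between count vectors, and no bounded kernel avoids exponential dependence on it. We then show that insertions and deletions can remove the barrier. If the energy is extensive, and shorter lengths are at most polynomially less likely than longer ones, the constant is polynomial at every fixed temperature. This holds even when the modes at each fixed length are exponentially separated, and it extends to unbounded lengths with exponentially decaying probabilities. For these models we obtain (a) goodness-of-fit tests, (b) certificates of sample quality and (c) representative libraries, all of polynomial size and all for the law of the word counts. When lengths are bounded we also prove that the associated sampler has an inverse polynomial spectral gap. The exponents depend on $r$, the alphabet and the constants in the assumptions, and are not explicit.

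## 1 Introduction

Distributions over biological sequences often have several modes. A design posterior, for instance, may allow two very different compositions, and a sampler may find only one of them. A measure of sample quality is most needed in this situation, but it is also where Stein discrepancies are weakest. They test whether a sample is in local balance with the model, and a sample from one isolated mode passes that test [Wenliang and Kanagawa, 2020].

Amin et al. [2022, 2023] introduced the KSD-B, a kernelized Stein discrepancy built from substitutions, insertions and deletions. They proved that it detects non-convergence when the model satisfies a tail condition. That guarantee has no rate. It leaves open whether a sample that misses half of the model's mass can have a discrepancy exponentially small in the sequence length.

In this paper we answer that question for models whose energy is a Lipschitz function of the $r$-mer spectrum. For bounded lengths, and under a mild condition on the length distribution, one explicit kernel fails only when there is a free energy barrier between spectra. In that case every bounded kernel fails (Theorem 3.2). For extensive energies that leave polynomial mass on short sequences, the barrier is only logarithmic (Theorem 3.3). The reason is that a sequence can shrink while keeping its composition, which connects every mode to the empty sequence.

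These results give polynomial guarantees, at the level of spectra, for the three uses proposed for the KSD-B: testing goodness of fit, assessing approximate samples, and choosing representative sequences (Corollary 3.4). They cover all finite-lag autoregressive models with positive probabilities, although autoregressive models can violate the earlier tail condition [Amin et al., 2022, Proposition A.22]. They also bound the spectral gap of the underlying sampler (Theorem 3.5).

Convergence control for Stein discrepancies in Euclidean space was developed by Gorham and Mackey [2017] and Barp et al. [2024]. Baum et al. [2023] give another Stein test for sequences, and Liu et al. [2023] address isolated modes by adding jumps between estimated mode locations. For mean-field spin models, Glauber dynamics is exponentially slow at low temperature [Cuff et al., 2012], while suitably designed tempering schemes are polynomial [Madras and Zheng, 2003, Bhatnagar and Randall, 2015, Rudzis, 2026]. We are not aware of an earlier polynomial guarantee for a fixed-kernel Stein discrepancy on such targets.

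We borrow several ideas. Our barrier is the critical depth from simulated annealing [Holley and Stroock, 1988], and connecting configurations through shorter ones goes back at least to Berretti and Sokal [1985]. The main difficulty is that a sample is far from uniform among the sequences with a given spectrum, so no inequality for the sampler applies to it directly. We show that a small KSD-B forces approximate invariance under the block shuffles of Diaconis and Freedman [1980] and Kandel et al. [1996]. We then solve the resulting equations by a contraction in the style of the Kirkwood–Salsburg method [Ruelle, 1969].

## 2 A discrepancy for spectrum models

In this section we recall the KSD-B, describe the models we study, and define our kernel.

**The KSD-B.** Let $S$ be the set of finite sequences over an alphabet $\mathcal B$ with $2\le|\mathcal B|<\infty$. Write $X\sim Y$ if $X$ and $Y$ differ by one substitution, insertion or deletion. Fix $\chi$ with $\chi(0)=0$, $\chi(t)=t\chi(1/t)$ and $(t\wedge1)/2\le\chi(t)\le1$. The Metropolis and Barker choices both qualify. The locally balanced sampler for $p$ [Zanella, 2020] has rates
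$$T_{X\to Y}=\#\{\text{mutations taking }X\text{ to }Y\}\;\chi\big(p(Y)/p(X)\big).$$
A vector field is a function on pairs $X\sim Y$ with $f(X,Y)=-f(Y,X)$. For a kernel $k$ whose reproducing kernel Hilbert space consists of vector fields, Amin et al. [2022] define
$$\mathcal T_pf(X)=\sum_{Y\sim X}T_{X\to Y}f(X,Y),\qquad \text{KSD-B}(q)=\sup_{\|f\|_k\le1}E_q\mathcal T_pf .$$
Evaluating it requires only samples from $q$ and the ratios $p(Y)/p(X)$.

**Spectrum models.** Fix a word length $r\ge1$ and an integer length scale $n\ge2$. Let $N(X)$ be the vector counting each $r$-mer in $X$. The *spectrum* $\sigma(X)$ consists of $N(X)$ and the first and last $r-1$ letters of $X$. If $|X|<r$ we set $\sigma(X)=X$. A *class* is the set of all sequences with a given spectrum, and its members have a common length. We measure error by
$$\|q-p\|_\sigma=\frac12\sum_{\text{classes }s}|q(s)-p(s)| .$$
This controls every bounded function of the $r$-mer counts, however nonlinear. Total variation on $S$ itself is too strong for our purpose, since a sample of polynomial size is usually far from $p$ in that metric.

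**Assumption 2.1.** *The model is $p(X)=\nu(|X|)e^{-U(X)}/Z_{|X|}$, where $Z_L=\sum_{|X|=L}e^{-U(X)}$ and $\nu$ is the distribution of the length. The energy $U$ depends only on $\sigma(X)$. For some $A\ge1$, all $X,Y\in S$ and all $L\ge1$,*
$$|U(X)-U(Y)|\le A\big(1+\|N(X)-N(Y)\|_1\big),\qquad \nu(L)\le(n+L)^A\,\nu(L-1).$$

No convexity, smoothness or weak dependence is required. Some results use a second assumption. Let $\pi_X=N(X)/|X|$, with $\pi_\emptyset=0$, and let $\Delta=\{\pi\ge0:\|\pi\|_1\le1\}$.

**Assumption 2.2.** *(a) The energy is extensive: $\big|U(X)-|X|F(\pi_X)\big|\le A\log(|X|+2)$ for some $A$-Lipschitz $F:\Delta\to\mathbb R$.*

*(b) For all $\ell\le L$, we have $\nu(L)\le(n+L)^Ae^{-(L-\ell)/n}\nu(\ell)$.*

Part (a) includes autoregressive models of lag $r-1$ with positive probabilities, and mean-field Ising and Potts models at any fixed temperature. It also includes energies in which $F$ is a ReLU network applied to mean-pooled convolutional features. It is closed under adding energies, as one does to form a posterior.

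Part (b) holds for every $\nu$ on $\{0,\dots,n\}$ with $\nu(L)\ge n^{2-A}$. For an energy-based model $p\propto e^{-U}$ satisfying (a), it follows from $E_pe^{|X|/n}<\infty$ alone, after enlarging $A$ (Lemma A.8).

**The kernel.** Suppose $Y$ is obtained from $X$ by a deletion, and let $I$ be the set of positions whose deletion gives $Y$. Define $I'$ in the same way for $(X',Y')$. If $|X|=|X'|=L$, let $a(X,X')$ be the fraction of subintervals of $\{1,\dots,L\}$ on which $X$ and $X'$ agree. This is a weighted degree kernel [Ben-Hur et al., 2008]. Set
$$k\big((X,Y),(X',Y')\big)=\frac{e^{L/(2n)}}{L^2}\;\mathbb 1\big(\sigma(X)=\sigma(X')\big)\;\frac{|I\cap I'|}{|I|\,|I'|}\;e^{a(X,X')-1}.\tag{1}$$
We set $k=0$ if $|X|\ne|X'|$ or either pair is a substitution, and extend $k$ to insertions by antisymmetry. Each factor is positive semidefinite, so $k$ is a vector field kernel. It depends only on $r$ and $n$, and takes time nearly linear in $L$ to evaluate.

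From now on the KSD-B uses this kernel. We consider distributions $q$ with $\mathrm{supp}(q)\subseteq\mathrm{supp}(p)$ and $E_qe^{|X|/(4n)}<\infty$. These include the empirical distribution of any finite sample in $\mathrm{supp}(p)$, however it was produced. The constants $C<\infty$ and $c\in(0,1]$ depend only on $A$, $r$ and $|\mathcal B|$, and may change from line to line.

## 3 Detecting missing and misweighted modes

In this section we state our results; the proofs are in Appendix A. We consider only classes with $p(s)>0$. Two classes are *adjacent* if a single mutation takes a member of one to a member of the other.

**The KSD-B compares neighboring spectra.** Our main technical result says that a small discrepancy forces adjacent classes to have the right relative weights.

**Proposition 3.1.** *Suppose $p$ satisfies Assumption 2.1. Let $s$ and $s'$ be adjacent classes, where $s$ has length $L$ and $s'$ is no longer. Then for every $q$,*
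$$p(s)\left|\frac{q(s)}{p(s)}-\frac{q(s')}{p(s')}\right|\le(n+L)^C\Big(e^{-L/(4n)}\,\text{KSD-B}(q)\Big)^c .$$

For $r\ge2$ the rate at which a sequence leaves its class can depend on words longer than $r$. The balance equations for classes therefore do not close, and the proof must also control how $q$ is distributed within a class.

**Barriers are the only obstruction.** Suppose $p$ has finite support. Its *barrier* $\Gamma\ge0$ is the least number such that any two classes $s,s'$ are joined by a path of adjacent classes $t$, all satisfying
$$p(t)\ge e^{-\Gamma}\big(p(s)\wedge p(s')\big).$$

**Theorem 3.2.** *Suppose $p$ satisfies Assumption 2.1 and is supported on lengths at most $n$.*

*(a) For every $q$, we have $\|q-p\|_\sigma\le n^Ce^{\Gamma}\,\text{KSD-B}(q)^c$.*

*(b) There is a $q$ with $\|q-p\|_\sigma\ge1/2$ such that $|E_q\mathcal T_pf|\le n^Ce^{-\Gamma}$ for every vector field with $|f|\le1$.*

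So the least discrepancy among distributions with $\|q-p\|_\sigma\ge1/2$ lies between $(ne^\Gamma)^{-C}$ and $n^Ce^{-\Gamma}$. Along a family of models with fixed $A$, $r$ and $\mathcal B$, it is at least inverse polynomial exactly when $\Gamma=O(\log n)$. Part (b) applies to every kernel bounded by one, including kernels chosen with full knowledge of $p$.

**Extensive models have no large barrier.** The next result allows any number of modes, and unbounded lengths.

**Theorem 3.3.** *Suppose $p$ satisfies Assumptions 2.1 and 2.2. Then for every $q$,*
$$\|q-p\|_\sigma\le n^C\,\text{KSD-B}(q)^c .$$
*If $\text{KSD-B}(q_i)\to0$, then $q_i\to p$ in total variation on $S$. If $p$ is supported on lengths at most $n$, then $\Gamma\le C\log n$.*

**Polynomially many sequences suffice.** The kernel is normalized so that exact samples have small discrepancy. The bounds above therefore translate into sample sizes.

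**Corollary 3.4.** *Let $\Theta=ne^\Gamma$ in the setting of Theorem 3.2, and $\Theta=n$ in the setting of Theorem 3.3. For $\tau,\alpha\in(0,1)$ there is a threshold $t_0$ with the following properties whenever $M\ge(\Theta/\tau)^C/\alpha$.*

*(a) Let $\hat q$ be the empirical distribution of $M$ independent draws from $q$. The test that rejects when $\text{KSD-B}(\hat q)\ge t_0$ has level $\alpha$ under $q=p$, and power at least $1-\alpha$ whenever $\|q-p\|_\sigma\ge\tau$.*

*(b) Every sample with $\text{KSD-B}(\hat q)<t_0$ satisfies $\|\hat q-p\|_\sigma\le\tau$.*

*(c) Some library of $M$ sequences, with repeats allowed, has $\text{KSD-B}(\hat q)<t_0$.*

**The same barrier governs sampling.**

**Theorem 3.5.** *Suppose $p$ satisfies Assumption 2.1 and is supported on lengths at most $n$. The spectral gap of the process with rates $T_{X\to Y}$ lies between $(ne^\Gamma)^{-C}$ and $n^Ce^{-\Gamma}$. If Assumption 2.2 also holds, the gap is at least $n^{-C}$.*

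**Both indels and short sequences are needed.** Take $\mathcal B=\{-1,1\}$ and $r=1$. Let $\Sigma(X)$ be the sum of the letters of $X$, and let $U(X)=-\Sigma(X)^2/|X|$, with $U(\emptyset)=0$. This is a low-temperature Curie–Weiss model.

**Proposition 3.6.** *For this energy and all large $n$, the following hold.*

*(a) Let $\nu$ be uniform on $\{0,\dots,n\}$, so that Theorem 3.3 applies. There is a $q$ with length distribution $\nu$ and $\|q-p\|_\sigma\ge1/5$ such that $|E_q\mathcal T_pf|\le e^{-cn}$ for every vector field $|f|\le1$ that vanishes on insertions and deletions.*

*(b) Let $\nu(L)\propto2^L$ on $\{0,\dots,n\}$. Then Assumptions 2.1 and 2.2(a) hold, but $\Gamma\ge cn$.*

## 4 Conclusion

For spectrum models of bounded length, the free energy barrier determines whether the KSD-B can miss a mode. For extensive energies with enough mass on short sequences, insertions and deletions make that barrier logarithmic. A discrepancy on variable-length sequences can therefore certify multimodal samples that a discrepancy based on substitutions cannot.

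The results have limits. Our exponents are not explicit and grow with $|\mathcal B|^r$, so they separate polynomial from exponential behavior without giving practical sample sizes. The quantitative bounds on samples concern the law of the spectrum. Position-specific models, such as profile hidden Markov models, are generally not spectrum models and are not covered.

## References

A. N. Amin, E. N. Weinstein, and D. S. Marks. Kernelized Stein discrepancies for biological sequences. NeurIPS workshop paper, 2022.

A. N. Amin, E. N. Weinstein, and D. S. Marks. A kernelized Stein discrepancy for biological sequences. *ICML*, PMLR 202:718–767, 2023.

A. Barp, C.-J. Simon-Gabriel, M. Girolami, and L. Mackey. Targeted separation and convergence with kernel discrepancies. *J. Mach. Learn. Res.*, 25, 2024.

J. Baum, H. Kanagawa, and A. Gretton. A kernel Stein test of goodness of fit for sequential models. *ICML*, PMLR 202:1936–1953, 2023.

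A. Ben-Hur, C. S. Ong, S. Sonnenburg, B. Schölkopf, and G. Rätsch. Support vector machines and kernels for computational biology. *PLoS Comput. Biol.*, 4(10), 2008.

A. Berretti and A. D. Sokal. New Monte Carlo method for the self-avoiding walk. *J. Stat. Phys.*, 40, 1985.

N. Bhatnagar and D. Randall. Simulated tempering and swapping on mean-field models. arXiv:1508.04521, 2015.

P. Cuff, J. Ding, O. Louidor, E. Lubetzky, Y. Peres, and A. Sly. Glauber dynamics for the mean-field Potts model. arXiv:1204.4503, 2012.

P. Diaconis and D. Freedman. De Finetti's theorem for Markov chains. *Ann. Probab.*, 8, 1980.

J. Gorham and L. Mackey. Measuring sample quality with kernels. *ICML*, 2017.

R. Holley and D. Stroock. Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.*, 115, 1988.

D. Kandel, Y. Matias, R. Unger, and P. Winkler. Shuffling biological sequences. *Discrete Appl. Math.*, 71, 1996.

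G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.*, 309, 1988.

X. Liu, A. B. Duncan, and A. Gandy. Using perturbation to improve goodness-of-fit tests based on kernelized Stein discrepancy. *ICML*, 2023.

N. Madras and Z. Zheng. On the swapping algorithm. *Random Structures Algorithms*, 22, 2003.

P. Rudzis. Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551, 2026.

D. Ruelle. *Statistical Mechanics: Rigorous Results*. Benjamin, 1969.

T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28, 1951.

L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.

G. Zanella. Informed proposals for local MCMC in discrete spaces. *J. Am. Stat. Assoc.*, 115, 2020.

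## A Proofs

Section A.1 sets notation and counts the sequences in a class. Section A.2 proves Proposition 3.1 and Theorem 3.2. Section A.3 treats extensive models and sample sizes, Section A.4 treats the spectral gap, and Section A.5 treats the example.

### A.1 Notation

When a length $L$ with $\nu(L)>0$ is under discussion, we write
$$R=n+L,\qquad \varepsilon=e^{-L/(4n)}\,\text{KSD-B}(q),\qquad \delta_m=R^Ce^{Cm}\varepsilon .$$
"Large $L$" means $L\ge C$. Let $d=|\mathcal B|^r$. There are at most $(L+2)^C$ classes of length at most $L$.

Put $h(X)=q(X)/p(X)$, and $h(E)=q(E)/p(E)$ for a set $E$. If $E$ lies in one class, then $h(E)$ is the plain average of $h$ over $E$. We write $X^{-i}$ for $X$ with its $i$th letter deleted. Detailed balance gives
$$E_q\mathcal T_pf=\sum_{\{X,Y\}}f(X,Y)\,p(X)T_{X\to Y}\big(h(X)-h(Y)\big),\tag{2}$$
where each neighboring pair in $\mathrm{supp}(p)$ is counted once.

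We view a sequence as a walk on the de Bruijn graph. Its vertices are $(r-1)$-mers, and the $r$-mer $vb$ is an edge that leaves the vertex $v$ by the letter $b$. A class fixes the initial vertex $x_0$, the final vertex $x_1$ and the edge counts $N_{vb}$. Put $N_v=\sum_bN_{vb}$ and
$$\mathcal M(N)=\prod_v\frac{N_v!}{\prod_bN_{vb}!}.$$

**Lemma A.1.** *A class $s$ of length $L$ with counts $N$ has size*
$$(L+1)^{-d}\mathcal M(N)\le\#s\le\mathcal M(N).$$
*Under Assumption 2.1, if $X\sim Y$ lie in classes $s,s'$ and $|Y|\le|X|=L$, then*
$$p(X)\le R^Cp(Y),\qquad p(s)\le R^Cp(s').\tag{3}$$

*Proof.* A walk from $x_0$ is determined by the order of its exits from each vertex. This gives the upper bound.

For the lower bound we use the last-exit description of Euler trails [van Aardenne-Ehrenfest and de Bruijn, 1951]. If we keep the last exit of a walk from each vertex and reorder its other exits arbitrarily, we obtain a walk with the same endpoints and counts. Fixing the last exit costs at most a factor $L$ per visited vertex.

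A mutation changes $N$ by at most $2r$ in $\ell^1$. It therefore changes $U$ by at most $C$, and $\mathcal M$ by a factor of at most $R^C$. Appending a letter shows that $Z_{L-1}\le CZ_L$. Together with the condition on $\nu$, these facts give (3). □

### A.2 Proofs for general spectrum models

Assumption 2.1 is in force throughout this section.

#### A.2.1 Rearranging sequences

Let $m\ge3r$. Call $\psi:\mathcal B^L\to\mathbb R$ *$(J,m)$-local* if it depends only on $\sigma(X)$ and on the letters in $J$ fixed intervals, each of length at most $m$. We only use $J\le30$, so we absorb dependence on $J$ into $C$.

**Lemma A.2.** *If $\psi$ is $(J,m)$-local and $1\le i\le L$, then*
$$\Big|\sum_{|X|=L}\psi(X)p(X)\big(h(X)-h(X^{-i})\big)\Big|\le\delta_m\|\psi\|_\infty .$$

*Proof.* Let $\tilde\psi(X)=\psi(X)/\chi\big(p(X^{-i})/p(X)\big)$. The spectrum of $X^{-i}$ is determined by $\sigma(X)$ and the letters within distance $r$ of $i$. Hence $\tilde\psi$ is $(J',m)$-local with $J'=J+1$. By (3), $\|\tilde\psi\|_\infty\le R^C\|\psi\|_\infty$.

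On deletions from sequences of length $L$, define
$$f(X,Y)=\tilde\psi(X)\,\mathbb 1(i\in I)/|I|.$$
Extend $f$ by antisymmetry, and by zero elsewhere. Exactly $|I|$ mutations take $X$ to $Y$, so by (2) the sum in the lemma equals $E_q\mathcal T_pf$.

It remains to bound $\|f\|_k$. Let $k'$ be the kernel (1) with $e^{a-1}$ replaced by $a^{J'}/(e\,J'!)$. Expanding the exponential shows that $k-k'$ is positive semidefinite, so $\|f\|_k\le\|f\|_{k'}$.

At length $L$ we have $k'=\sum_\phi\phi\otimes\phi$. Here $\phi$ ranges over the vector fields
$$\phi(X,Y)=\omega\,\frac{\mathbb 1(i'\in I)}{|I|}\,\mathbb 1(X\in s)\,\mathbb 1(X\text{ spells given words on }J'\text{ given intervals}),$$
for all choices of $i'$, $s$, intervals and words, and $\omega\ge R^{-C}e^{L/(4n)}$. The field $f$ is a combination of at most $R^C|\mathcal B|^{J'm}$ of these, with coefficients at most $\|\tilde\psi\|_\infty/\omega$. Thus
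$$\|f\|_k\le R^Ce^{Cm}e^{-L/(4n)}\|\psi\|_\infty .$$
The lemma follows from $|E_q\mathcal T_pf|\le\|f\|_k\,\text{KSD-B}(q)$. □

We use two kinds of bijections of $\mathcal B^L$. A *rotation* cyclically shifts the letters in a fixed interval, which may have any length. An *overwrite* applies a fixed permutation of $\mathcal B$ at each position of an interval of length at most $m$; the permutation may differ between positions.

**Lemma A.3.** *If $\psi$ is $(6,m)$-local and $\Pi$ is a rotation or an overwrite, then*
$$\Big|\sum_{|X|=L}\psi(X)p(X)\big(h(X)-h(\Pi X)\big)\Big|\le\delta_m\|\psi\|_\infty .$$

*Proof.* Perform $\Pi$ in $t\le L$ stages $\Pi_0=\mathrm{id},\Pi_1,\dots,\Pi_t=\Pi$. Each stage shifts the interval by one place, or overwrites one letter. For suitable positions $i,i'$ that do not depend on $X$, we have $(\Pi_uX)^{-i}=(\Pi_{u+1}X)^{-i'}$. So $h(X)-h(\Pi X)$ is a signed sum of $2t$ terms of the form $h(\Pi_uX)-h((\Pi_uX)^{-i})$.

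In each term substitute $X'=\Pi_uX$. This gives the sum in Lemma A.2 with test function
$$\psi_u(X')=\psi(\Pi_u^{-1}X')\,p(\Pi_u^{-1}X')/p(X').$$

A rotation cuts a sequence into at most four pieces and exchanges two of them. It changes only the $r$-mers that cross a cut, so the probability ratio is at most $C$. The spectrum of $\Pi_u^{-1}X'$ is determined by $\sigma(X')$ and the letters within distance $r$ of the three cuts and the two ends. Each of the six intervals splits into at most four. Hence $\psi_u$ is $(29,m)$-local.

For an overwrite, the ratio is at most $e^{Cm}$, and three extra intervals cover the overwritten letters and their neighbors. In both cases Lemma A.2 applies, and we sum the $2t$ bounds. □

Take $m=L\vee3r$ and let $\psi$ be the indicator of one sequence. For all $X,X'$ of length $L$ we get
$$p(X)\,|h(X)-h(X')|\le R^Ce^{CL}\varepsilon.\tag{4}$$
The same bound holds when $|X'|=L-1$. To see this, pass through $X'b$ for some letter $b$, and use Lemma A.2 and $p(X)\le e^{CL}p(X'b)$. This bound handles short sequences. For long ones we distinguish two kinds of classes.

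#### A.2.2 Classes with a rare word

**Lemma A.4.** *There is a $\gamma\in(0,1)$, depending only on $A,r,|\mathcal B|$, with the following property. If $L$ is large and a class $s$ of length $L$ has $N_u\le2\gamma L$ for some $r$-mer $u$, then*
$$q(s)\le e^{-cL}+R^C\varepsilon .$$

*Proof.* Let $a_j=q\{X:|X|=L,\ N_u(X)=j\}$, and consider $j\le4\gamma L$. For small $\gamma$ and large $L$, a sequence counted in $a_j$ has at least $L-r-2rj\ge L/2$ windows of length $r$ that overlap no occurrence of $u$.

Let $E_{i,y}$ be the set of these sequences whose window at position $i$ is of this kind and spells $y$. Its indicator is $(1,3r)$-local. Let $\Pi$ be an overwrite that turns $y$ into $u$ in that window. On $E_{i,y}$ it raises $N_u$ by between $1$ and $2r$, and changes $p$ by a bounded factor. Lemma A.3 gives
$$q(E_{i,y})\le C\,q(\Pi E_{i,y})+R^C\varepsilon .$$
Every member of $\Pi E_{i,y}$ has an occurrence of $u$ at position $i$. Summing over $i$ and $y$ therefore gives
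$$\frac L2\,a_j\le C(j+2r)\max_{1\le l\le2r}a_{j+l}+R^C\varepsilon ,$$
where $C$ does not depend on $\gamma$.

For small $\gamma$ and large $L$, this implies $a_j\le\frac12\max_la_{j+l}+R^C\varepsilon$. Starting from $j\le2\gamma L$, we can iterate at least $\gamma L/r$ times. Since every $a_j\le1$, the lemma follows. □

#### A.2.3 Classes in which every word is common

Fix this $\gamma$. Call a class of length $L$ *rich* if $N_u\ge\gamma L$ for every $r$-mer $u$. In this section $s$ is rich and $L$ is large. We show that the two ends of a sequence have nearly the same law under $q(\cdot\mid s)$ as under the uniform distribution on $s$.

Let $w$ be a word beginning with $x_0$, and $z$ a word ending with $x_1$. Write $[w,z]$ for the set of sequences in $s$ with prefix $w$ and suffix $z$. Its *depth* is $|w|+|z|-2(r-1)$. The only such set of depth zero is $s$. Put $\beta=\gamma^2/32$.

**Lemma A.5.** *Let $3r\le m\le\gamma L/2$, and let $[w,z]$ have depth at most $m$. Let $v$ be the last $r-1$ letters of $w$, and put $N'=N-N(w)-N(z)$. For every letter $b$,*
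$$q[wb,z]\ge2\beta\,q[w,z]-\delta_m.\tag{5}$$
*If $z$ begins with $v$, then also*
$$\Big|q[wb,z]-\frac{N'_{vb}}{N'_v}\,q[w,z]\Big|\le\delta_m.\tag{6}$$
*The mirror statements hold for $[w,bz]$. The uniform distribution on $s$ satisfies all of these with no error term.*

*Proof.* A member of $[w,z]$ consists of the walk $w$, a middle walk with counts $N'$, and the walk $z$. The middle walk starts at $v$ and has a fixed number $\ell$ of steps.

For $0\le t<t'\le\ell$, let $E_{t,t'}\subseteq[w,z]$ be the event that the middle walk is at $v$ at times $t$ and $t'$, and leaves by $b$ at time $t$. Its indicator is $(6,m)$-local.

On this event, the steps from time $0$ to $t$ and those from time $t$ to $t'$ form two closed walks at $v$. Exchanging them is a rotation $\Pi$, and it maps $E_{t,t'}$ into $[wb,z]$. Since $p$ is constant on $s$, Lemma A.3 gives
$$|q(E_{t,t'})-q(\Pi E_{t,t'})|\le\delta_m.\tag{7}$$

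We have $N'_{vb}\ge\gamma L/2$. So each member of $[w,z]$ lies in at least $\binom{N'_{vb}}2\ge\gamma^2L^2/16$ of the events $E_{t,t'}$. There are at most $L^2$ such events, and summing (7) proves (5).

Now suppose $z$ begins with $v$, so that the middle walk is closed, and take $t'=\ell$. Each member of $[w,z]$ lies in exactly $N'_{vb}$ of the events $E_{t,\ell}$. The image $\Pi E_{t,\ell}$ consists of all members of $[wb,z]$ whose middle walk is at $v$ at time $\ell-t$. Each member of $[wb,z]$ thus lies in exactly $N'_v$ of the images. Summing (7) over $t$ proves (6).

Reading sequences from right to left gives the mirror statements. For the uniform distribution, the left side of (7) is zero. □

Equation (6) predicts the next letter of the prefix, but only after the suffix has been extended to reach the same vertex. Each equation therefore refers to deeper ones. The dependence is weak, which lets us solve the system by contraction.

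**Lemma A.6.** *There is a $\kappa_0>0$, depending only on $A,r,|\mathcal B|$, such that if $3r\le m\le\kappa_0L$ and $E=[w,z]$ has depth at most $2r$, then*
$$p(E)\ge c\,p(s),\qquad p(E)\,|h(E)-h(s)|\le Ce^{-cm}+\delta_m .$$

*Proof.* We take $\kappa_0\le\gamma/2$. The first claim follows from (5) and its mirror for the uniform distribution $\bar p$ on $s$.

For the second, fix the value $\delta$ of the error in Lemma A.5. The left side is at most $q(s)$, so we may assume that $q(s)>\beta^{-3m}\delta$. Put
$$\bar q=q(\cdot\mid s),\qquad \mu=\bar q-\bar p,\qquad W=\bar q+\bar p .$$
At depths up to $m$ we have $W[w,z]\ge\bar p[w,z]\ge\beta^m$. So $\bar q$ satisfies (5) and (6) with error at most $\beta^{2m}W[w,z]$. It follows that $\mu$ and $W$ satisfy (6) with this error, and that
$$W[wb,z]\ge\beta W[w,z],\qquad W[w,bz]\ge\beta W[w,z].\tag{8}$$
Let $y_j$ be the maximum of $|\mu[w,z]|/W[w,z]$ over sets of depth $j$. Then $y_0=0$ and $y_j\le1$.

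Fix $[w,z]$ of depth $j<m$ and a letter $b$, and let $v$ be the last vertex of $w$. Extend $z$ to the left one letter at a time, stopping as soon as it begins with $v$ or the depth reaches $m$. This partitions $[w,z]$ into sets $[w,z']$. Call $z'$ *successful* if it begins with $v$.

By (8), every $r$ extensions reach $v$ with conditional $W$-probability at least $\beta^r$. Put $\rho=(1-\beta^r)^{1/r}$. The parts with $l$ added letters then have total $W$-mass at most $C\rho^lW[w,z]$. In particular, the unsuccessful parts have mass at most $C\rho^{m-j}W[w,z]$.

Put $\lambda=N_{vb}/N_v$ and $\eta=m/L$. For a successful $z'$, the ratio in (6) differs from $\lambda$ by at most $C\eta$. Apply (6) on the successful parts, and bound the others by their $W$-mass. Since $\beta^{2m}\le\rho^m$, we obtain
$$\big|\mu[wb,z]-\lambda\,\mu[w,z]\big|\le C\,W[w,z]\Big(\eta\sum_{l=0}^{m-j}\rho^ly_{j+l}+\rho^{m-j}\Big),$$
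$$\big|W[wb,z]-\lambda\,W[w,z]\big|\le C\,W[w,z]\big(\eta+\rho^{m-j}\big).$$
Writing $\zeta=\mu[w,z]/W[w,z]$, we have the identity
$$\frac{\mu[wb,z]}{W[wb,z]}-\zeta=\frac{\big(\mu[wb,z]-\lambda\mu[w,z]\big)-\zeta\big(W[wb,z]-\lambda W[w,z]\big)}{W[wb,z]} .$$
The same reasoning applies to $[w,bz]$, and every set of depth $j+1$ has one of these two forms. Using (8) and $|\zeta|\le y_j\le1$, we conclude that
$$y_{j+1}\le y_j+C\eta\sum_{l=0}^{m-j}\rho^ly_{j+l}+C\rho^{m-j}.$$

Let $\theta=\sqrt\rho$ and $y^*=\max_{j\le m}\theta^jy_j$. Multiplying by $\theta^{j+1}$ and using $y_0=0$ gives
$$y^*\le(\theta+C\eta)\,y^*+C\theta^m .$$
Here $C$ does not depend on $\kappa_0$, so we can choose $\kappa_0$ with $\theta+C\kappa_0<1$. Then $y^*\le C\theta^m$, and so $y_j\le C\theta^m$ for $j\le2r$. Finally, $p(E)|h(E)-h(s)|=q(s)|\mu(E)|\le2y_j$, where $j$ is the depth of $E$. □

#### A.2.4 Proof of Proposition 3.1

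First suppose that $s'$ has length $L-1$, and put $D=p(s)|h(s)-h(s')|$. By (3),
$$D\le q(s)+R^Cq(s').\tag{9}$$
We claim that for every integer $m\ge1$,
$$D\le R^C\big(e^{-cm}+e^{Cm}\varepsilon\big).\tag{10}$$

If $m<3r$, this follows from (9). If $L$ is not large, or if $m>\kappa_0(L-1)$, then $L\le Cm$, and (10) follows by summing (4) over $X\in s$ and averaging over $X'\in s'$. So assume that $L$ is large and $3r\le m\le\kappa_0(L-1)$. Replacing $L$ by $L-1$ changes $\varepsilon$ by a bounded factor, so the lemmas above apply to both classes.

If either class is not rich, then both satisfy the hypothesis of Lemma A.4, and (9) gives (10).

Now suppose both are rich. Choose $X\in s$ and $i$ with $X^{-i}\in s'$. We reproduce this deletion near an end of the sequence, on a set $E\subseteq s$.

- If $i<r$, let $E$ consist of the members of $s$ that share the first $2r-1$ letters of $X$, and delete position $i$.
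- If $i>L-r+1$, do the same with the last $2r-1$ letters.
- Otherwise let $y$ be the word of length $2r-1$ centered at position $i$ of $X$. Let $E=[x_0,yx_1]$, and delete the middle letter of this copy of $y$.

In each case the effect of the deletion on the spectrum is determined by the prescribed letters. The deletion is therefore a bijection from $E$ onto a subset $E'\subseteq s'$ given by a prefix and a suffix. Both $E$ and $E'$ have depth at most $2r$.

Lemma A.2 with $\psi=\mathbb 1_E$ gives $p(E)|h(E)-h(E')|\le\delta_m$. Lemma A.6 compares $h(E)$ with $h(s)$, and $h(E')$ with $h(s')$. Since $p(s)\le Cp(E)\le R^Cp(E')$, the triangle inequality gives (10).

If $0<\varepsilon<1$, choose $m=\lceil\log(1/\varepsilon)/(2C)\rceil$ in (10) to get $D\le R^C\varepsilon^c$. If $\varepsilon=0$, let $m\to\infty$. If $\varepsilon\ge1$, use (9).

Finally, suppose $s$ and $s'$ are adjacent through a substitution. Deleting the substituted letter gives a shorter class adjacent to both. Apply the result twice, and use $p(s)\le R^Cp(s')$. □

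#### A.2.5 Proof of Theorem 3.2

For every number $\lambda$ we have $|1-\lambda|\le\sum_s|q(s)-\lambda p(s)|$. Hence
$$\|q-p\|_\sigma\le\sum_sp(s)\,|h(s)-\lambda|.\tag{11}$$

(a) Let $s^*$ be a class of largest mass. Each class $s$ is joined to $s^*$ by a simple path on which $p(t)\ge e^{-\Gamma}p(s)$. This path has at most $n^C$ steps, so Proposition 3.1 gives
$$p(s)|h(s)-h(s^*)|\le n^Ce^\Gamma\,\text{KSD-B}(q)^c .$$
Sum over $s$ and apply (11).

(b) For $\mathcal A\subseteq\mathrm{supp}(p)$, define its conductance by
$$\Phi(\mathcal A)=\frac1{p(\mathcal A)}\sum_{X\in\mathcal A,\;Y\notin\mathcal A}p(X)T_{X\to Y}.$$
We find a union of classes $\mathcal A$ with
$$p(\mathcal A)\le\tfrac12,\qquad\Phi(\mathcal A)\le n^Ce^{-\Gamma}.\tag{12}$$
Then $q=p(\cdot\mid\mathcal A)$ has the required properties, by (2).

The total rate out of a sequence is at most $Cn$. So if $\Gamma=0$, any class of mass at most $1/2$ satisfies (12).

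If $\Gamma>0$, there are classes $s,s'$ such that every path between them meets a class of mass at most $p_0=e^{-\Gamma}(p(s)\wedge p(s'))$. They lie in different components of the graph of classes with mass greater than $p_0$. Let $\mathcal A$ be the lighter of these two components. Then $e^\Gamma p_0\le p(\mathcal A)\le1/2$, and every class adjacent to $\mathcal A$ from outside has mass at most $p_0$. By detailed balance, the flow out of $\mathcal A$ is at most $n^Cp_0$. This proves (12). □

### A.3 Proofs for extensive models

We first show that a class can shrink to the empty sequence at almost constant composition.

**Lemma A.7.** *Let $X$ have length $L$ and class $s$. There are classes $s_L=s,s_{L-1},\dots,s_0=\{\emptyset\}$ such that $s_\ell$ has length $\ell$, consecutive classes are adjacent, and the counts of $s_\ell$ are within $C$ of $\ell\pi_X$.*

*Proof.* If $L<r$, delete the letters in any order. Otherwise erase cycles from the walk of $X$ to write
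$$N(X)=N^{0}+\sum_oa_oN^{o}.$$
Here $N^0$ counts the edges of a simple path from $x_0$ to $x_1$, and $o$ ranges over the boundedly many simple cycles.

Let $t$ decrease from $1$ toward $0$, and replace each $a_o$ by $\lceil ta_o\rceil$, lowering one coefficient at a time. Every vector obtained has the same support and the same degree imbalances as $N(X)$. By Euler's theorem, it is the count vector of a walk from $x_0$ to $x_1$.

When the coefficient of $o$ drops, take any walk with the smaller counts. It visits $o$, so splicing in one copy of $o$ gives a walk with the larger counts. Deleting the spliced letters one at a time links the two classes.

The process ends at a class of bounded length, whose letters we then delete. Every class encountered has counts within $C$ of $tN(X)$ and length within $C$ of $tL$, for some $t\in[0,1]$. □

**Lemma A.8.** *Under Assumption 2.2(a), there is a $\kappa\in\mathbb R$ with*
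$$|\log Z_L+\kappa L|\le C\log(L+2)\quad\text{for all }L.$$
*Consequently, if $p\propto e^{-U}$ and $E_pe^{|X|/n}<\infty$, then Assumption 2.2(b) holds with $C$ in place of $A$. Under both parts of Assumption 2.2, the classes of Lemma A.7 satisfy*
$$p(s)\le R^Ce^{-(L-\ell)/n}p(s_\ell).\tag{13}$$

*Proof.* Define the free energy per letter by
$$g(\pi)=F(\pi)-\sum_{v,b}\pi_{vb}\log\frac{\pi_v}{\pi_{vb}},\qquad\pi_v=\sum_b\pi_{vb}.$$
Lemma A.1 and Stirling's formula show that for a sequence $X$ of length $L$ and class $s$,
$$\log\sum_{X'\in s}e^{-U(X')}=-Lg(\pi_X)+O(\log(L+2)).\tag{14}$$
Put $\omega_\ell=\log(\ell+2)/\ell$. By the modulus of continuity of $x\log x$, moving $\pi$ by $O(1/\ell)$ changes $g$ by $O(\omega_\ell)$.

Let $\kappa_\ell=\min_{|X|=\ell}g(\pi_X)$ and $\kappa=\limsup_L\kappa_L$. Lemma A.7 gives $\kappa_\ell\le\kappa_L+C\omega_\ell$ for $1\le\ell\le L$. Conversely, repeating a minimizer of length $\ell$ periodically to any length $L\ge\ell^2$ changes its frequencies by $O(1/\ell)$. So $\kappa_L\le\kappa_\ell+C\omega_\ell$ for such $L$. Hence $|\kappa_\ell-\kappa|\le C\omega_\ell$, and summing (14) over classes gives the estimate for $Z_L$.

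If $p\propto e^{-U}$, then $\nu(L)\propto Z_L$. The moment condition forces $\kappa\ge1/n$, which gives Assumption 2.2(b).

Finally, (14) and Lemma A.7 give, for $0\le\ell\le L$,
$$\log\frac{p(s_\ell)}{\nu(\ell)}=-\ell\big(g(\pi_X)-\kappa\big)+O(\log R).$$
Since $g(\pi_X)-\kappa\ge-C\omega_L$, it follows that $p(s)/\nu(L)\le R^Cp(s_\ell)/\nu(\ell)$. Assumption 2.2(b) now yields (13). □

*Proof of Theorem 3.3.* Apply Proposition 3.1 along the path of Lemma A.7. By (13), and since $c\le1$,
$$\begin{aligned}p(s)\,|h(s)-h(\emptyset)|&\le\sum_{\ell=1}^LR^Ce^{-(L-\ell)/n}e^{-c\ell/(4n)}\,\text{KSD-B}(q)^c\\&\le R^Ce^{-cL/(4n)}\,\text{KSD-B}(q)^c .\end{aligned}$$
Summing over all classes gives at most $n^C\,\text{KSD-B}(q)^c$. The first claim follows from (11).

If $\text{KSD-B}(q_i)\to0$, then $q_i(s)\to p(s)$ for each class. By (4), differences of $q_i/p$ within a fixed class also tend to zero. So $q_i\to p$ pointwise, and hence in total variation.

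If lengths are at most $n$, join any two classes through $\{\emptyset\}$. Then (13) gives $\Gamma\le C\log n$. □

*Proof of Corollary 3.4.* In both settings we have $\|\hat q-p\|_\sigma\le\Theta^C\,\text{KSD-B}(\hat q)^c$. Choose $t_0$ so that $\Theta^Ct_0^c=\tau/2$. This proves (b).

Let $\xi(X)=\sum_{Y\sim X}T_{X\to Y}\,k((X,Y),\cdot)$, so that $\text{KSD-B}(q)=\|E_q\xi\|_k$. From (1) and $\chi\le1$ we get $\|\xi(X)\|_k\le Ce^{|X|/(4n)}$. Either lengths are at most $n$, or $\nu(L)\le(n+L)^Ae^{-L/n}$. In both cases $E_p\|\xi\|_k^2\le n^C$. Also $E_p\xi=0$ by (2).

So under $q=p$ we have $E\,\text{KSD-B}(\hat q)^2\le n^C/M$. Markov's inequality gives the level in (a), and this implies (c).

If $\|q-p\|_\sigma\ge\tau$, some union of classes $\mathcal A$ has $q(\mathcal A)-p(\mathcal A)\ge\tau$. By Chebyshev's inequality, $\hat q(\mathcal A)-p(\mathcal A)\ge\tau/2$ with probability at least $1-1/(M\tau^2)$. On that event $\text{KSD-B}(\hat q)\ge t_0$. □

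### A.4 Proof of Theorem 3.5

Let $\Phi$ be the least conductance of a nonempty set of mass at most $1/2$. For a finite reversible process whose total rates are at most $Q$, Cheeger's inequality states that the spectral gap lies between $\Phi^2/(2Q)$ and $2\Phi$ [Lawler and Sokal, 1988]. Here $Q\le Cn$, so (12) gives the upper bound.

For the lower bound, define the total current
$$\varepsilon_*=\sum_{\{X,Y\}}p(X)T_{X\to Y}\,|h(X)-h(Y)| .$$
We will show that for every $q$,
$$\|q-p\|_{\rm TV}\le n^Ce^\Gamma\varepsilon_*^c.\tag{15}$$
For $q=p(\cdot\mid\mathcal A)$ with $p(\mathcal A)\le1/2$, the left side is at least $1/2$ and $\varepsilon_*=\Phi(\mathcal A)$. So (15) implies $\Phi\ge(ne^\Gamma)^{-C}$, as required.

We may assume $\varepsilon_*\le1$. By (1) and (2), $\text{KSD-B}(q)\le C\varepsilon_*$. In view of Theorem 3.2(a), it suffices to prove that each class $s$ satisfies
$$V(s):=\sum_{X\in s}p(X)|h(X)-h(s)|\le n^C\varepsilon_*^c.\tag{16}$$

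Let $s$ have length $L$. By (4), $V(s)\le n^Ce^{CL}\varepsilon_*$, which settles bounded $L$. If $L$ is large and $s$ is not rich, Lemma A.4 also gives $V(s)\le2e^{-cL}+n^C\varepsilon_*$. The smaller of these two bounds proves (16).

Now let $s$ be rich, with $L$ large and $q(s)>0$. We build a shuffle of $s$ that nearly preserves $\bar q=q(\cdot\mid s)$ and forgets its input with inverse polynomial probability.

By (3), the sum in Lemma A.2 is at most $n^C\varepsilon_*\|\psi\|_\infty$ for every $\psi$, local or not. The proof of Lemma A.3 therefore gives
$$\sum_{X:\;X,\Pi X\in s}|q(X)-q(\Pi X)|\le n^C\varepsilon_*\tag{17}$$
for every rotation $\Pi$, and for every overwrite of the last $d$ letters.

For $r-1\le t<L-d$, define a Markov kernel $K_t$ on $s$ as follows. Let $v$ be the vertex reached after $t$ letters. The part of the walk from there to its last visit to $v$ is a list of excursions from $v$. Apply a uniformly random cyclic shift to this list, doing nothing if it is empty.

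Let $K$ apply these kernels in increasing order of $t$, and then resample the last $d$ letters uniformly subject to staying in $s$. Each stage is a symmetric kernel, so $K$ preserves the uniform distribution $\bar p$. Each stage uses at most $n^C$ maps $\Pi$, so (17) and the triangle inequality give
$$q(s)\,\|\bar qK-\bar q\|_1\le n^C\varepsilon_*.\tag{18}$$

Let $z$ spell a closed walk at $x_1$ that uses every $r$-mer exactly once. By Lemma A.5, $\bar p[x_0,z]\ge\beta^d$. Fix $Y\in[x_0,z]$, and run $K$ from any $X\in s$.

Suppose the first $t$ letters agree with $Y$, the next edge of $Y$ is $vb$, and the unused counts are $N'$. Every remaining exit from $v$, except possibly the last, begins one of the listed excursions. So $K_t$ produces the next letter of $Y$ with probability at least $(N'_{vb}-1)/N'_v$. We have $N'_{vb}\ge2$, because $z$ contains another copy of $vb$. Multiplying these bounds and using Lemma A.1,
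$$K(X,Y)\ge|\mathcal B|^{-d}\,\frac{\prod_{v,b}(N_{vb}-1)!}{\prod_vN_v!}\ge\frac{n^{-C}}{\#s}.$$

Thus all rows of $K$ share a common part of mass at least $n^{-C}$. It follows that $\|\bar qK-\bar p\|_1\le(1-n^{-C})\|\bar q-\bar p\|_1$. Together with (18), this gives
$$V(s)=q(s)\|\bar q-\bar p\|_1\le n^C\varepsilon_* ,$$
which proves (16). The last claim of the theorem follows from Theorem 3.3. □

### A.5 Proof of Proposition 3.6

The energy is Lipschitz in the two letter counts, and it is extensive with $F(\pi)=-(\pi_1-\pi_{-1})^2$. The stated conditions on $\nu$ hold with an absolute constant $A$. A constant sequence shows that $Z_L\ge e^L$. Hence
$$p\big(|\Sigma(X)|\le2\ \big|\ |X|=L\big)\le e^4(2/e)^L.\tag{19}$$

(a) Let $q(X)=p(X)\big(1+\mathrm{sign}(\Sigma(X))\,\mathbb 1(|X|\ge n/2)\big)$. By symmetry, $q$ has length distribution $\nu$. By (19), for large $n$,
$$\|q-p\|_\sigma=\tfrac12\,p\big(|X|\ge n/2,\ \Sigma(X)\ne0\big)\ge\tfrac15 .$$
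A substitution changes $h$ only if $|X|\ge n/2$ and $|\Sigma(X)|\le2$. So (2) and (19) give $|E_q\mathcal T_pf|\le Cn(2/e)^{n/2}$.

(b) A heaviest class and its image under the sign flip both have mass at least $n^{-C}$. Any path between them meets a class with $|\Sigma|\le1$, of some length $L\le n$. By (19), that class has mass at most $2^{L-n}e^4(2/e)^L\le e^4(2/e)^n$. Therefore $\Gamma\ge n\log(e/2)-C\log n$. □
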